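# Optimization and separation over the mixing relaxation of lot-sizing with non-decreasing capacities in $O(n\log n)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $n$-period single item lot-sizing problem with 0-1 set-ups, non-decreasing capacities and non-speculative (Wagner-Whitin) costs. Pochet and Wolsey introduced a mixing set relaxation of this problem with $\Theta(n^2)$ constraints. We show that one can optimize over it for arbitrary non-negative set-up costs, and separate over its convex hull, in $O(n\log n)$ time, without computing the constraints.

The solution found is optimal for the lot-sizing problem whenever a larger capacity never has a larger set-up cost. This gives $O(n\log n)$ algorithms for two classical cases with Wagner-Whitin costs: non-decreasing capacities with non-increasing set-up costs, previously solved in $O(n^2)$ time, and constant capacity with arbitrary set-up costs, previously solved in $O(n^2\log n)$ time. In the algebraic computation tree model the optimization bound is best possible, even when capacities and set-up costs are both constant.

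**Keywords:** lot-sizing, mixing set relaxation, dynamic programming, separation, persistent data structures

## 1 Introduction

Lot-sizing with non-decreasing capacities contains the knapsack problem. It becomes polynomial when the variable costs are non-speculative and the set-up costs are non-increasing, a case denoted $WW^*$-$C(ND)$. Pochet and Wolsey [15] gave a polyhedral explanation. They associate a number $\delta_{kt}$ with each interval of periods $[k,t]$, use these numbers as the right-hand sides of $n$ mixing sets, and prove that the resulting relaxation solves $WW^*$-$C(ND)$.

There are $n(n+1)/2$ such numbers, so any method that writes down the relaxation takes quadratic time. We ask whether the relaxation can be used without ever computing them. It can, because all the $\delta_{kt}$ can be read from a single circle divided into $2n+1$ arcs. For Wagner-Whitin costs and non-decreasing capacities, this leads to the following results.

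i) The relaxation can be solved in $O(n\log n)$ time, with no monotonicity assumption on the set-up costs.

ii) The same algorithm solves the lot-sizing problem if a larger capacity never has a larger set-up cost. This class contains $WW^*$-$C(ND)$ and the constant capacity problem $WW$-$CC$.

iii) Separation over the convex hull of the relaxation takes $O(n\log n)$ time.

iv) The bound in i) and ii) is optimal for algebraic computation trees.

We turn to earlier work. Bitran and Yanasse [2] solved $WW^*$-$C(ND)$ in $O(n^4)$ time, and Chung and Lin [4] in $O(n^2)$ time. Van den Heuvel and Wagelmans [10] gave another $O(n^2)$ algorithm, based on the dynamic program with piecewise linear value functions of Chen, Hearn and Lee [3]. We know of no better bound, and the quadratic one is still the one quoted in the recent paper [12].

For $WW$-$CC$, Van Vyve [16] gave an $O(n^2\log n)$ algorithm, which also allows several batches per period. Feng et al. [6] obtained $O(n\log n)$ for constant capacity together with non-increasing set-up costs, in a model with convex inventory costs. Without capacities, the Wagner-Whitin case is solvable in linear time [17].

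On the polyhedral side, Pochet and Wolsey described the convex hull for $WW$-$CC$ in [14] and for the mixing relaxation in [15]; see also Günlük and Pochet [8] and Miller and Wolsey [13]. In both cases their extended formulation has $O(n^2)$ variables and constraints, and their separation algorithm takes $O(n^2\log n)$ time.

We borrow three tools. Threshold rules that follow from the monotonicity of $f(x+Q)-f(x)$ are familiar in inventory theory with batch orders, see Gallego and Toktay [7] and Huh and Janakiraman [11]. Path copying is a standard way of keeping old versions of a tree, see Driscoll et al. [5]. The proof of ii) adapts the postponement of set-ups used in [2, 4, 15]. What appears to be new is the circle, and the fact that on it a whole stage of the dynamic program reduces to splicing two vectors together.

**Outline.** Section 2 recalls the relaxation and states the results. Section 3 constructs the circle. Section 4 presents the optimization algorithm and shows when it solves the lot-sizing problem. Separation is treated in Section 5 and the lower bound in Section 6. Section 7 lists some remaining questions.

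## 2 Formulations and Results

### 2.1 The Lot-Sizing Problem

Period $t\in\{1,\dots,n\}$ has demand $D_t$, capacity $C_t$ and set-up cost $q_t$. We write $D_{kt}=\sum_{u=k}^tD_u$ and $y_{kt}=\sum_{u=k}^ty_u$, empty sums being zero. After the unit production costs have been eliminated using the balance equations, the problem is

$$
\begin{aligned}
Z=\min\ &\sum_{t=1}^n(h_ts_t+q_ty_t)\\
&s_{t-1}+x_t=D_t+s_t,\quad 0\le x_t\le C_ty_t &&\text{for }1\le t\le n,\\
&s_0=s_n=0,\quad s\ge0,\quad y\in\{0,1\}^n .
\end{aligned}\tag{1}
$$

The costs are Wagner-Whitin if $h\ge0$. Throughout the paper we assume

$$
0<C_1\le\dots\le C_n,\qquad 0\le D_t\le C_t,\qquad h_t\ge0,\qquad q_t\ge0, \tag{2}
$$

and we put $C_{n+1}=C_n$. As in [15], the condition $D_t\le C_t$ is obtained for a feasible instance by one backward pass that moves excess demand to the preceding period.

Running times count arithmetic operations, comparisons and pointer operations. No rounding of real numbers is used.

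### 2.2 The Mixing Relaxation

For $1\le k\le t\le n$, let

$$
\delta_{kt}=\min\Big\{s_{k-1}+C_ky_{kt}:\ s_{k-1}+\sum_{u=k}^jC_uy_u\ge D_{kj}\ \text{ for }k\le j\le t,\ \ s_{k-1}\ge0,\ y\in\{0,1\}^n\Big\}.
$$

The relaxation of [15] is

$$
Z_R=\min\Big\{\sum_{t=1}^n(h_ts_t+q_ty_t):(s,y)\in X_R\Big\}, \tag{3}
$$

where $X_R$ is the set of $(s,y)\in\mathbb R^{n+1}_+\times\{0,1\}^n$ with $s_0=s_n=0$ and

$$
s_{k-1}+C_ky_{kt}\ge\delta_{kt}\qquad\text{for }1\le k\le t\le n .
$$

By the definition of the $\delta_{kt}$, we have $Z_R\le Z$. With constant capacity, $\delta_{kt}=D_{kt}$ and $X_R$ is the usual feasible set of $WW$-$CC$.

Define $\Phi_t:\mathbb R\to\mathbb R$ by

$$
\Phi_t(\alpha+\beta C_{t+1})=D_t+\min(\alpha,C_t)+\beta C_t\qquad\text{for }0\le\alpha\le C_{t+1},\ \beta\in\mathbb Z .
$$

This function is non-decreasing and satisfies

$$
\Phi_t(0)=D_t,\qquad \Phi_t(C_t)=D_t+C_t,\qquad \Phi_t(x+C_{t+1})=\Phi_t(x)+C_t . \tag{4}
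$$

In this notation, the backward procedure of Pochet and Wolsey reads as follows.

**Proposition 1** ([15, Proposition 2]). *$\delta_{tt}=D_t$, and $\delta_{kt}=\Phi_k(\delta_{k+1,t})$ for $k<t$.*

### 2.3 Main Results

In the algorithms below, the input contains the vectors $C,D$ and the costs or the point to be separated. It does not contain the $\delta_{kt}$.

**Theorem 1.** *Under assumptions (2), an optimal solution of the mixing relaxation (3) can be found in $O(n\log n)$ time.*

**Theorem 2.** *Suppose in addition that*

$$
q_j\ge q_u\quad\text{whenever}\quad C_j<C_u. \tag{5}
$$

*Then the solution found in Theorem 1, completed by $x_t=D_t+s_t-s_{t-1}$, is optimal for the lot-sizing problem (1). In particular, $WW^*$-$C(ND)$ and $WW$-$CC$ are solvable in $O(n\log n)$ time.*

Condition (5) places no restriction on the set-up costs within a block of periods of equal capacity.

**Example 1.** Theorem 2 fails if (5) is dropped. Take $C=(1,2)$, $D=(0,2)$, $h=0$ and $q=(1,2)$. Then $\delta_{11}=0$, $\delta_{12}=1$ and $\delta_{22}=2$. The point $y=(1,0)$, $s_1=2$ belongs to $X_R$, and $Z_R=1<2=Z$.

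**Theorem 3.** *Let the capacities and demands satisfy (2). Given $(s^*,y^*)$, one can decide in $O(n\log n)$ time whether $(s^*,y^*)\in\operatorname{conv}(X_R)$, and if not, find a valid inequality that it violates.*

**Theorem 4.** *Every algebraic computation tree that computes $Z$, or $Z_R$, for all $n$-period instances satisfying (2) has depth $\Omega(n\log n)$. This holds even if $C_1=\dots=C_n$ and $q_1=\dots=q_n$.*

## 3 Representation of the $\delta$'s on a Circle

### A recursion for the stocks

For $y\in\{0,1\}^n$, define the minimal stocks by $s_n(y)=0$ and

$$
s_{k-1}(y)=\max_{t\ge k}\,(\delta_{kt}-C_ky_{kt})^+ .
$$

Since $h\ge0$, problem (3) consists in minimizing $\sum_t(h_ts_t(y)+q_ty_t)$ subject to $s_0(y)=0$. The first lemma shows that this is a lot-sizing problem with a nonlinear balance equation.

**Lemma 1.** *For $1\le k\le n$,*

$$
s_{k-1}(y)=\big(\Phi_k(s_k(y))-C_ky_k\big)^+ . \tag{6}
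$$

*Proof.* A non-decreasing function commutes with maxima. So by (4) and Proposition 1,

$$
\Phi_k(s_k(y))=\max\Big\{\Phi_k(0),\ \max_{t>k}\Phi_k(\delta_{k+1,t}-C_{k+1}y_{k+1,t})\Big\}=\max_{t\ge k}\,(\delta_{kt}-C_ky_{k+1,t}).
$$

Subtract $C_ky_k$ and take positive parts. □

Given $y$, the vector $s(y)$ is obtained from (6) in $O(n)$ time by keeping each stock in the form $\alpha+\beta C_{t+1}$.

### Construction of the circle

We build an oriented circle divided into arcs. Each arc has a *length*, possibly zero, and a *date*. Arcs of length zero still have two distinct endpoints.

Initially there is a single arc, of length $C_1$ and date 0, whose endpoint is labelled $P_0$. For $t=1,\dots,n$, the current circumference is $C_t$, and we proceed as follows.

1. Starting from $P_{t-1}$, take the first arc at which the accumulated length reaches $D_t$. Cut it into two arcs, both keeping its date, so that the cut is at distance $D_t$ from $P_{t-1}$.
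2. Between these two arcs insert a new arc of length $C_{t+1}-C_t$ and date $t$. Label its terminal endpoint $P_t$.

The final circle has $N=2n+1$ arcs. Number its endpoints by consecutive integers, winding around indefinitely in both directions, with 0 at $P_0$. Let $\ell_i$ and $b_i$ be the length and date of the arc from $i-1$ to $i$. Both sequences have period $N$.

Put $z_0=0$, and let $z_t$ be the first integer after $z_{t-1}$ that represents $P_t$. Then

$$
z_{t-1}<z_t<z_{t-1}+N .
$$

We write $z_t=\rho_tN+\pi_t$ with $0\le\pi_t<N$.

For $0\le t\le n$, let $\gamma_t(i)=\ell_i$ if $b_i\le t$, and $\gamma_t(i)=0$ otherwise. Define the non-decreasing function $S_t:\mathbb Z\to\mathbb R$ by

$$
S_t(z_t)=0,\qquad S_t(i)-S_t(i-1)=\gamma_t(i).
$$

Thus $S_t$ measures distance from $z_t$, ignoring the arcs of date later than $t$.

**Proposition 2.** *The numbers $\ell_i,b_i$ $(1\le i\le N)$ and $z_t,\rho_t,\pi_t$ can be computed in $O(n\log n)$ time. For all $i\in\mathbb Z$,*

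*i) $S_t(i+N)=S_t(i)+C_{t+1}$ for $0\le t\le n$,*

*ii) $S_{t-1}(i)=\Phi_t(S_t(i))$ for $1\le t\le n$.*

*Proof.* Keep the arcs in a balanced tree, in their order starting from the most recent label, and store the total length of each subtree. A step of the construction needs one search and a constant number of insertions, splits and concatenations. It therefore takes $O(\log n)$ time. The final numbering takes $O(n)$ time.

Three facts hold just after step $t$.

(a) The arcs of date at most $t$ have total length $C_{t+1}$.

(b) The arcs of date less than $t$ between $P_{t-1}$ and $P_t$ have total length $D_t$.

(c) In one turn starting from $P_t$, all arcs of date less than $t$ precede all arcs of date $t$.

Later steps only subdivide arcs and insert arcs of later dates, so these facts hold for the final circle. Fact (a), which is also true for $t=0$, gives i).

By (b), $S_{t-1}(z_t)=D_t$. For $z_t\le i\le z_t+N$, facts (a) and (c) then give $0\le S_t(i)\le C_{t+1}$ and

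$$
S_{t-1}(i)=D_t+\min(S_t(i),C_t).
$$

This is ii) for these values of $i$. It extends to all $i$ by i) and (4). □

In particular, $\delta_{kt}=S_{k-1}(z_t)$. More importantly, the recursion (6) becomes a recursion on integers. For $y\in\{0,1\}^n$, set

$$
i_n=z_n,\qquad i_{t-1}=\max(i_t-Ny_t,\ z_{t-1}). \tag{7}
$$

By Lemma 1, Proposition 2 and backward induction,

$$
s_t(y)=S_t(i_t)\qquad\text{for }0\le t\le n. \tag{8}
$$

**Example 2.** For $C=(4,6,6)$ and $D=(1,2,3)$, the construction gives $N=7$ and

$$
\ell=(1,1,0,1,2,0,1),\qquad b=(0,1,3,1,0,2,0),\qquad (z_0,\dots,z_3)=(0,4,6,10).
$$

For instance, $\delta_{23}=S_1(10)=5$ and $\delta_{13}=S_0(10)=5$.

## 4 Optimizing over the Relaxation

### 4.1 A Dynamic Program with Thresholds

We first replace the constraint $s_0(y)=0$ by a penalty. Let $\lambda$ be the smallest positive arc length, and let

$$
h_0=\Big(1+\sum_tq_t\Big)\Big/\lambda .
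$$

By (8), a positive value of $s_0(y)$ is at least $\lambda$. The vector $y=(1,\dots,1)$ has $s(y)=0$ and cost $\sum_tq_t$. Hence the optimal vectors $y$ of (3) are exactly the minimizers over $\{0,1\}^n$ of

$$
\sum_{t=0}^nh_ts_t(y)+\sum_{t=1}^nq_ty_t. \tag{9}
$$

Note also that $h_0C_1>q_t$ for all $t$, because $C_1\ge\lambda$.

For $i\in\mathbb Z$, define $f_0(i)=h_0S_0(\max(i,0))$ and, for $t\ge1$,

$$
\begin{aligned}
g_t(i)&=\min\{f_{t-1}(i),\ q_t+f_{t-1}(i-N)\},\\
f_t(i)&=g_t(i')+h_tS_t(i'),\qquad\text{where }i'=\max(i,z_t).
\end{aligned}\tag{10}
$$

By (7) and (8), for $i\ge z_t$ the value $f_t(i)$ is the least cost in (9) of periods $0,\dots,t$ when $i_t=i$. The minimum of (9) is $f_n(z_n)$.

We shall never tabulate these functions. Instead we work with

$$
e_t(i)=f_t(i)-f_t(i-1),\qquad \Delta_t(i)=f_t(i)-f_t(i-N),\qquad a_t(i)=\sum_{u=0}^th_u\gamma_u(i),
$$

and with $\hat e_t(i)=g_t(i)-g_t(i-1)$. The function $a_t$ has period $N$. By (10), for $t\ge1$,

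$$
e_t(i)=\begin{cases}0&\text{if }i\le z_t,\\ \hat e_t(i)+h_t\gamma_t(i)&\text{if }i>z_t.\end{cases}\tag{11}
$$

**Proposition 3.** *For $0\le t\le n$,*

*i) $e_t(i)=0$ for $i\le z_t$, and $e_t(i)=a_t(i)$ for $i>tN$,*

*ii) $0\le e_t(i-N)\le e_t(i)$ for all $i$, so that $\Delta_t$ is non-decreasing.*

*For $t\ge1$, the threshold $\tau_t=\min\{i>z_{t-1}:\Delta_{t-1}(i)\ge q_t\}$ exists and is at most $tN$. Moreover,*

$$
g_t(i)=\begin{cases}f_{t-1}(i)&\text{if }i<\tau_t,\\ q_t+f_{t-1}(i-N)&\text{if }i\ge\tau_t.\end{cases}\tag{12}
$$

*Proof.* For $t=0$, statements i) and ii) are immediate. Suppose that they hold for $t-1$, and write $f,e,\Delta,\tau$ for $f_{t-1},e_{t-1},\Delta_{t-1},\tau_t$.

The function $\Delta$ is non-decreasing because $\Delta(i)-\Delta(i-1)=e(i)-e(i-N)$. By i), $\Delta(z_{t-1})=0$ and

$$
\Delta(tN)=\sum_{j=1}^Na_{t-1}(j)\ge h_0C_1>q_t .
$$

So $\tau$ exists, $\tau\le tN$, and $\Delta(\tau-1)\le q_t\le\Delta(\tau)$. This proves (12).

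It follows that $\hat e_t(i)=e(i)$ for $i<\tau$, and $\hat e_t(i)=e(i-N)$ for $i>\tau$. At the threshold, $\hat e_t(\tau)=q_t+f(\tau-N)-f(\tau-1)$, and therefore

$$
\hat e_t(\tau)-e(\tau)=q_t-\Delta(\tau)\le0,\qquad \hat e_t(\tau)-e(\tau-N)=q_t-\Delta(\tau-1)\ge0 .
$$

In all cases $e(i-N)\le\hat e_t(i)\le e(i)$. Hence

$$
0\le\hat e_t(i-N)\le e(i-N)\le\hat e_t(i).
$$

Adding the non-negative periodic function $h_t\gamma_t$ preserves the property in ii), and so does setting the values at $i\le z_t$ to zero. Thus ii) follows from (11).

Finally, let $i>tN$. Then $i>\tau$ and $i>z_t$, so

$$
e_t(i)=e(i-N)+h_t\gamma_t(i)=a_{t-1}(i)+h_t\gamma_t(i)=a_t(i).
$$

Together with (11), this proves i). □

Once the thresholds are known, an optimal solution is obtained in one backward pass. Start from $i_n=z_n$, set

$$
y_t=1\quad\text{if and only if}\quad i_t\ge\tau_t, \tag{13}
$$

and compute $i_{t-1}$ from (7).

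Since $i_t\ge z_t>z_{t-1}$, rule (13) chooses $y_t=1$ exactly when this choice attains the minimum in $g_t(i_t)$. It therefore returns the *latest* optimal solution, namely the one for which $(y_n,y_{n-1},\dots,y_1)$ is lexicographically largest.

### 4.2 Computing the Thresholds

Cut $e_t$ into *rows*

$$
E_t^r=(e_t(rN+1),\dots,e_t(rN+N))\in\mathbb R^N ,\qquad r\in\mathbb Z,
$$

and write $\operatorname{sum}(v)$ for the sum of the entries of a vector $v$. By Proposition 3, the rows increase componentwise with $r$, and those with $r<\rho_t$ are zero. The next lemma says that passing from $f_{t-1}$ to $g_t$ creates just one new row.

**Lemma 2.** *Let $\tau_t=rN+p$ with $1\le p\le N$, and write $E^r$ for $E^r_{t-1}$. Then $\rho_{t-1}\le r\le t-1$, and the following hold.*

*i) If $q_t=0$, then $\tau_t=z_{t-1}+1$. If $q_t>0$, then $r$ is the least index with $\operatorname{sum}(E^r)\ge q_t$, and $p$ is the least index with*

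$$
\operatorname{sum}(E^{r-1})+\sum_{j=1}^p(E^r_j-E^{r-1}_j)\ge q_t .
$$

*ii) The rows of $\hat e_t$ are obtained from those of $e_{t-1}$ by inserting at position $r$ the row*

$$
(E^r_1,\dots,E^r_{p-1},\ \xi,\ E^{r-1}_{p+1},\dots,E^{r-1}_N),
$$

*where $\xi$ is such that this row has sum $q_t$. Rows below $r$ keep their positions, and the others move up by one.*

*Proof.* The bounds on $r$ follow from $z_{t-1}<\tau_t\le tN$.

The two quantities compared with $q_t$ in i) are $\Delta_{t-1}(rN+N)$ and $\Delta_{t-1}(rN+p)$. Since $\Delta_{t-1}$ is non-decreasing and vanishes up to $z_{t-1}$, i) follows.

By (12), $\hat e_t(i)$ equals $e_{t-1}(i)$ below $\tau_t$ and $e_{t-1}(i-N)$ above it. This gives every entry in ii) except $\xi$. As $rN<\tau_t\le rN+N$, the sum of row $r$ is

$$
g_t(rN+N)-g_t(rN)=q_t+f_{t-1}(rN)-f_{t-1}(rN)=q_t .\qquad\square
$$

It remains to add $h_t\gamma_t$ in (11), which affects every row. We avoid this by storing the *reduced rows*

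$$
B_t^r=E_t^r-a_t,\qquad \rho_t\le r\le t,
$$

where $a_t$ is viewed as a vector in $\mathbb R^N$. The reduced row just below this range is $B_t^{\rho_t-1}=-a_t$. By (11),

$$
e_t(i)-a_t(i)=\begin{cases}-a_t(i)&\text{if }i\le z_t,\\ \hat e_t(i)-a_{t-1}(i)&\text{if }i>z_t.\end{cases}\tag{14}
$$

So, apart from the inserted row, the only stored entries that change are those with index at most $z_t$.

The algorithm starts with the list containing the single vector $B_0^0=0$. For $t=1,\dots,n$, it performs three steps.

1. Find $\tau_t=rN+p$ by Lemma 2 i). Use the reduced rows $B^r=B^r_{t-1}$ in place of the $E^r$, and use the level $\kappa=q_t-\operatorname{sum}(a_{t-1})$ in place of $q_t$ in the two inequalities.
2. Insert $(B^r_1,\dots,B^r_{p-1},\xi,B^{r-1}_{p+1},\dots,B^{r-1}_N)$ just before $B^r$, choosing $\xi$ so that this vector has sum $\kappa$.
3. If $\rho_t=\rho_{t-1}+1$, delete the first vector of the list. Then replace the first $\pi_t$ entries of the first vector by the corresponding entries of $-a_t$.

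By Lemma 2 and (14), the list after iteration $t$ is $B_t^{\rho_t},\dots,B_t^t$.

**Example 3.** Continue Example 2 with $h_1=h_2=1$, $h_3=0$ and $q=(7,4,6)$, so that $h_0=18$. We find $\tau_1=1$ and

$$
E_1^0=(0,0,0,0,2,0,1),\qquad E_1^1=(19,1,0,1,38,0,19).
$$

These rows have sums 3 and 78. For $q_2=4$ we obtain $\tau_2=8$, and the inserted row is $(1,0,0,0,2,0,1)$. Then

$$
E_2^0=(0,0,0,0,0,0,2),\qquad E_2^1=(2,1,0,1,4,0,2),
$$

which gives $\tau_3=11$. Starting from $i_3=10$, rule (13) yields $y=(1,1,0)$, of cost 14.

### 4.3 Storing the Rows

The list may contain $\Theta(n)$ vectors of length $N$, so the vectors must share storage.

Fix a binary tree of height $O(\log N)$ whose nodes are intervals of $\{1,\dots,N\}$. The root is the whole set, the leaves are the singletons, and every other node is partitioned by its two children. A *handle* for a vector $v$ at a node $I$ is a record of constant size. From it one can obtain in constant time both $\sum_{j\in I}v_j$ and handles for $v$ at the children of $I$. A vector is represented by a handle at the root. Entries and prefix sums can then be read in $O(\log n)$ time.

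**Lemma 3.**

*i) Representations of $0,-a_0,\dots,-a_n$ can be built in $O(n\log n)$ total time.*

*ii) Given vectors $w\le v$ and a number $\mu$, the least $p\ge1$ with $\sum_{j\le p}(v_j-w_j)\ge\mu$, if there is one, can be found in $O(\log n)$ time.*

*iii) Given $v,w,p$ and $\xi$, a representation of $(v_1,\dots,v_{p-1},\xi,w_{p+1},\dots,w_N)$ can be built in $O(\log n)$ time, leaving those of $v$ and $w$ intact.*

*Proof.* i) The zero vector is trivial. Let $H_t=\sum_{u=0}^th_u$ and $H_{-1}=0$. Then $a_t(j)=\ell_j(H_t-H_{b_j-1})$ if $b_j\le t$, and $a_t(j)=0$ otherwise.

Activate the $N$ arcs in order of date. At each node $I$, maintain the sums $L=\sum\ell_j$ and $K=\sum\ell_jH_{b_j-1}$ over the active arcs in $I$. Each activation changes one root-to-leaf path. We copy this path, so that all earlier versions of the tree remain available.

A handle for $-a_t$ consists of the number $H_t$ and a node of the version in which exactly the arcs of date at most $t$ are active. The required sum is $K-H_tL$.

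ii) The prefix sums of $v-w$ are non-decreasing. Descend from the root in both representations at once, keeping the sum of $v-w$ to the left of the current node. Go left exactly when adding the sum over the left child reaches $\mu$.

iii) Create a new record for each node on the path from the root to the leaf $p$. A child to the left of the path receives the handle of $v$, and a child to the right receives the handle of $w$. Store $\xi$ at the leaf, and compute the sums from the bottom up. □

*Proof of Theorem 1.* Construct the circle by Proposition 2, and the vectors $-a_t$ by Lemma 3 i). Keep the list of reduced rows in a balanced tree with subtree sizes.

The row sums are non-decreasing along the list, so $r$ is found by one search. Since $B^{r-1}\le B^r$, the index $p$ is found by Lemma 3 ii). Steps 2 and 3 need a constant number of list updates, prefix sums and applications of Lemma 3 iii).

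Each iteration therefore takes $O(\log n)$ time. Finally, (13), (7) and (6) give $y$ and $s(y)$ in $O(n)$ time. □

### 4.4 The Solution Is a Production Plan

*Proof of Theorem 2.* Let $y$ be the latest optimal solution of (3), and let $s=s(y)$.

**Claim.** *If $C_t<C_{t+1}$, then $s_t\le C_t$.*

*Proof of the Claim.* Suppose that $C_t<C_{t+1}$ and $s_t>C_t$.

If all periods after $t$ had a set-up, then (6) and $D_v\le C_v$ would give $s_t=0$. So there is a first period $u>t$ with $y_u=0$.

If $s_v\ge C_v$ and $y_v=0$, then $s_{v-1}=\Phi_v(s_v)\ge C_v$ by (4). Since $s_0=0$ and the capacities are non-decreasing, there is a last period $j\le t$ with $y_j=1$, and

$$
s_v\ge C_v\qquad\text{for }j\le v\le t. \tag{15}
$$

Let $y'$ be obtained from $y$ by moving the set-up from $j$ to $u$, and let $s'=s(y')$. Clearly $s'_v=s_v$ for $v\ge u$. We show by backward induction that

$$
s'_v\le(s_v-C_{v+1})^+\qquad\text{for }j\le v<u. \tag{16}
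$$

For $v=u-1$ this follows from (6). Whenever (16) holds for $v$, the relations (4) give

$$
\Phi_v(s'_v)\le\max\{\Phi_v(s_v)-C_v,\ D_v\}. \tag{17}
$$

There are three cases.

- If $t<v<u$, then $y_v=y'_v=1$. By (17), $s'_{v-1}\le\max\{s_{v-1}-C_v,\ D_v-C_v,\ 0\}=(s_{v-1}-C_v)^+$.
- If $j<v\le t$, then $y_v=y'_v=0$. By (15) and (4), the maximum in (17) is attained by its first term. Hence $s'_{v-1}\le s_{v-1}-C_v$.
- If $v=j$, the maximum is again attained by the first term. As $y'_j=0$ and $y_j=1$, we obtain $s'_{j-1}\le\Phi_j(s_j)-C_j\le s_{j-1}$.

The first two cases prove (16). The third, together with the monotonicity of (6), gives $s'_v\le s_v$ for all $v<j$. Thus $s'\le s$, and in particular $s'_0=0$.

Moreover $C_j\le C_t<C_{t+1}\le C_u$, so $q_u\le q_j$ by (5). Hence $y'$ is optimal and later than $y$, a contradiction. □

For $x\ge0$, we have $\Phi_t(x)=D_t+x$ if $C_t=C_{t+1}$ or $x\le C_t$. By the Claim, (6) therefore reduces to

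$$
s_{t-1}=(D_t+s_t-C_ty_t)^+\qquad\text{for all }t.
$$

It follows that $x_t=D_t+s_t-s_{t-1}=\min(D_t+s_t,\,C_ty_t)$ lies in $[0,C_ty_t]$. So $(x,s,y)$ is feasible for (1). Its cost is $Z_R\le Z$, and it is optimal. □

## 5 Separation

For $0\le l\le n$ and $1\le j\le N$, let $c_l(j)=\lfloor(z_l-j)/N\rfloor$. This equals $\rho_l$ for $j\le\pi_l$ and $\rho_l-1$ for $j>\pi_l$. For real $y$ and $0\le t\le n$, define the convex function

$$
\bar s_t(y)=\sum_{j=1}^N\gamma_t(j)\max_{t\le l\le n}\big(c_l(j)-c_t(j)-y_{t+1,l}\big). \tag{18}
$$

The next proposition expresses the known convex hull [15, Theorem 5] in the coordinates of the circle. We include a proof, which uses the standard rounding of cumulative sums with a common threshold.

**Proposition 4.** *The set $\operatorname{conv}(X_R)$ consists of the points $(s,y)$ with $y\in[0,1]^n$, $s_0=s_n=0$, and $s_t\ge\bar s_t(y)$ for $0\le t\le n$.*

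*Proof.* First let $y$ be binary. Unfolding (7) gives $i_t=\max_{l\ge t}(z_l-Ny_{t+1,l})$. The number of integers in $(z_t,i_t]$ congruent to $j$ modulo $N$ is $\lfloor(i_t-j)/N\rfloor-c_t(j)$, which is the maximum in (18). Hence $\bar s_t(y)=S_t(i_t)=s_t(y)$. By convexity, $\operatorname{conv}(X_R)$ is contained in the set described.

Conversely, let $(s,y)$ belong to that set, and put $Y_t=y_{1t}$. For $\theta$ uniform in $[0,1)$, define the binary vector $y^\theta$ by

$$
y^\theta_t=\lfloor Y_t+\theta\rfloor-\lfloor Y_{t-1}+\theta\rfloor .
$$

Since $\lfloor x+\theta\rfloor$ has mean $x$, the vector $y^\theta$ has mean $y$. Since the $c_l(j)$ are integers,

$$
\max_{l\ge t}\big(c_l(j)-y^\theta_{t+1,l}\big)=\lfloor Y_t+\theta\rfloor-\Big\lfloor\min_{l\ge t}\big(Y_l-c_l(j)\big)+\theta\Big\rfloor ,
$$

and this has mean $\max_{l\ge t}(c_l(j)-y_{t+1,l})$. Thus $s(y^\theta)$ has mean $\bar s(y)$.

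As $\bar s_0(y)\le s_0=0$, we have $s_0(y^\theta)=0$ with probability one. So $(\bar s(y),y)\in\operatorname{conv}(X_R)$. Increasing the stocks $s_1,\dots,s_{n-1}$ keeps the point in $\operatorname{conv}(X_R)$. □

*Proof of Theorem 3.* After checking $y^*\in[0,1]^n$ and $s^*_0=s^*_n=0$, we compute all the numbers $\bar s_t(y^*)$ in one backward sweep. Put $Y_t=y^*_{1t}$ and $\omega_t(j)=\max_{l\ge t}(c_l(j)-Y_l)$. Then

$$
\bar s_t(y^*)=\sum_{j=1}^N\gamma_t(j)\,\omega_t(j)+C_{t+1}(Y_t-\rho_t+1)-\sum_{j=1}^{\pi_t}\gamma_t(j). \tag{19}
$$

Each $\omega_t$ is non-increasing in $j$, and $\omega_t=\max(\omega_{t+1},\,c_t-Y_t)$. The vector $c_t-Y_t$ is constant on each of $[1,\pi_t]$ and $[\pi_t+1,N]$. On each of these intervals, the update therefore overwrites a final segment by a constant. Also, $\gamma_t$ is obtained from $\gamma_{t+1}$ by setting to zero the entries of date $t+1$. Over the whole sweep there are at most $N$ such changes.

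Use the tree of intervals of Section 4.3, now updated in place. At each node store the sums of $\gamma$ and of $\gamma\omega$, the minimum of $\omega$, and possibly a pending assignment of a constant to $\omega$ on the whole interval. An assignment carries as a label the period $l$ that produced it. Pending assignments are passed to the children when a node is visited.

Each of the following then visits $O(\log n)$ nodes:

- finding the first entry of $\omega$ below a given value;
- assigning a constant to a segment;
- changing one entry of $\gamma$;
- evaluating (19).

The sweep thus takes $O(n\log n)$ time, and by Proposition 4 it decides membership.

If $s^*_t<\bar s_t(y^*)$, repeat the sweep down to $t$ and read the label $l(j)$ of each entry $j$. The inequality

$$
s_t\ge\sum_{j=1}^N\gamma_t(j)\big(c_{l(j)}(j)-c_t(j)-y_{t+1,l(j)}\big)
$$

is valid by (18), and it is violated by $(s^*,y^*)$. Its coefficients are obtained in $O(n)$ time by grouping the weights $\gamma_t(j)$ according to $l(j)$ and taking suffix sums. □

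## 6 A Lower Bound

We use the theorem of Ben-Or [1]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $M$ connected components has depth $\Omega(\log M)-O(m)$.

*Proof of Theorem 4.* Let $v\in[0,m]^m$, and put $v_{m+1}=m$ and $\varepsilon=1/(4m^3)$. Consider the instance with $n=2m+2$ periods, $C_t=1$ and $q_t=1/\varepsilon$ for all $t$, and cumulative demands

$$
D_{1,2j-1}=j-\tfrac12,\qquad D_{1,2j}=j-\varepsilon v_j\qquad\text{for }1\le j\le m+1 .
$$

Let $h_1=1/\varepsilon$ and $h_{2j}=1$ for $1\le j\le m$, all other holding costs being zero. This instance satisfies (2), and $Z=Z_R$ by Theorem 2. Odd values of $n$ are handled by appending a period with zero demand and zero holding cost.

Write $[\,\cdot\,]$ for the indicator of a condition, and define

$$
F(v)=\min_{0\le\theta\le m}\Big(\sum_{j=1}^m[v_j<\theta]-\theta\Big),\qquad Z_0=\frac{m+1}{\varepsilon}+\frac1{2\varepsilon}.
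$$

**Claim.** $|Z-Z_0-F(v)|\le\dfrac1{4m}$.

*Proof of the Claim.* Given $\theta\in[0,m]$, choose the set-ups so that

$$
y_{1,2j-1}=j,\qquad y_{1,2j}=j+[v_j<\theta]\qquad\text{for }1\le j\le m+1 .
$$

These are binary, and there are $m+1$ of them. Produce $1-\varepsilon\theta$ in period 1 and a full lot at every other set-up. The stocks are

$$
s_{2j-1}=\tfrac12-\varepsilon\theta\ge0,\qquad s_{2j}=[v_j<\theta]+\varepsilon(v_j-\theta)\ge0 .
$$

Reducing the last lot so that $s_n=0$ keeps the plan feasible and increases no stock. Hence $Z\le Z_0+F(v)+\varepsilon m^2$.

Since $F(v)\le0$, this bound is less than $(m+2)/\varepsilon$. The total demand exceeds $m$, so an optimal plan has exactly $m+1$ set-ups.

In such a plan, the cumulative unused capacity $w_t=\sum_{u\le t}(y_u-x_u)$ is non-decreasing and ends at $\varepsilon m$. Write $w_1=\varepsilon\theta$ with $0\le\theta\le m$. Then $s_1=\frac12-\varepsilon\theta$, and

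$$
0\le s_{2j}=(y_{1,2j}-j)+\varepsilon v_j-w_{2j}.
$$

The integer $y_{1,2j}-j$ is at least $\varepsilon(\theta-v_j)>-1$. It is therefore non-negative, and it is positive if $v_j<\theta$. Thus $s_{2j}\ge[v_j<\theta]-\varepsilon m$, and $Z\ge Z_0+F(v)-\varepsilon m^2$. As $\varepsilon m^2=1/(4m)$, the Claim follows. □

Let $W$ be the set of $v\in[0,m]^m$ such that

$$
\sum_{j=1}^mv_j=\frac{m(m+1)}2\qquad\text{and}\qquad Z\ge Z_0-1-\frac1{4m}.
$$

A tree computing $Z$ decides membership in $W$ with $O(m)$ additional operations. Every permutation $v$ of $(1,\dots,m)$ has $F(v)=-1$, so it belongs to $W$ by the Claim.

Conversely, let $v\in W$, with sorted entries $v_{(1)}\le\dots\le v_{(m)}$. By the Claim, $F(v)\ge-1-\frac1{2m}$. Taking $\theta=v_{(k)}$ gives

$$
v_{(k)}\le k+\frac1{2m}\qquad\text{for all }k.
$$

The condition on the sum then gives $v_{(k)}\ge k-\frac{m-1}{2m}$. Consecutive sorted entries thus differ by at least $\frac12$.

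No point of $W$ has two equal coordinates, so the $m!$ permutations lie in different connected components of $W$. Ben-Or's theorem gives depth $\Omega(m\log m)=\Omega(n\log n)$. □

## 7 Conclusion

The $\Theta(n^2)$ right-hand sides of the mixing relaxation are distances on one circle with $2n+1$ arcs. This allows optimization and separation in $O(n\log n)$ time. In the algebraic computation tree model, it also determines the complexity of $WW^*$-$C(ND)$ and $WW$-$CC$ to be $\Theta(n\log n)$.

The optimization algorithm uses $O(n\log n)$ memory, and we do not know whether linear memory suffices for the same running time. We have not carried out computational tests. Theorem 3 seems the most likely to be useful in practice, since it provides the strength of the full reformulation through cutting planes, whereas the largest instance in [15] was solved fastest with a truncated reformulation.

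Two extensions are not covered by our proofs. For arbitrary capacities, Pochet and Wolsey build a separate non-decreasing capacity sequence from each starting period, and the resulting right-hand sides need not satisfy a common recursion. With backlogging, the value functions are no longer obtained by the single insertion of Lemma 2. It would be interesting to know whether near-linear algorithms exist in either setting.
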